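\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dpm}{\mathrm{d}_{\pm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bf Minimax Rates for the Leading Multivariate Functional Principal Component from Separately Compressed Gaussian Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multivariate functional principal component analysis of Happ and Greven reduces each element of the data, such as a curve or an image, to a few scores and then combines the scores. This paper determines how accurate any method of this form can be. Each element may pass on an arbitrary summary with a given number of bits, and all univariate sample eigenvalues and eigenfunctions are available free of charge. The data are centered, Gaussian and fully observed, with a fixed number of elements and a separated leading eigenvalue. For arbitrary univariate covariance operators of infinite rank, the minimax risks for the leading eigenvalue, its eigenfunction and its scores are found up to constants. One bit per subject and element gives a root-$N$ eigenvalue. A bounded number gives a root-$N$ eigenfunction if and only if the square roots of the univariate eigenvalues are summable. The error of the scores is governed by the entropy numbers of the univariate covariance operators. Under polynomial eigenvalue decay, the Happ--Greven algorithm is therefore essentially optimal for the scores, whereas it can be improved by a power of $N$ for the eigenfunction. With one round of feedback, the cost of root-$N$ scores falls to $\frac12\log_2N+O(1)$ bits per subject and element.
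\end{abstract}

\section{Introduction}

Multivariate functional data consist of several functions per subject, whose domains need not have the same dimension. \citet{HG} compute a multivariate functional principal component analysis (MFPCA) for such data in two steps. Each element is first reduced to $M_j$ univariate scores per subject, without reference to the other elements. The multivariate components are then obtained from the covariance matrix of these scores. Their Propositions~6 and~7 show that the truncation error vanishes as the $M_j$ grow and give upper bounds for the estimation error. They leave open how much of the error is due to the choice of univariate scores as summaries, and how much is incurred by every method that reduces the elements separately.

As an example, suppose that each of $N$ subjects contributes a curve and a two-dimensional image, and that the image is a Gaussian field with exponential covariance. Its eigenvalues decay like $k^{-3/2}$. To estimate the leading multivariate eigenfunction at rate $N^{-1/2}$ in the worst case, the Happ--Greven algorithm needs at least of order $N^{2/3}$ image scores per subject. It is shown below that order $N^{1/3}$ bits per subject are enough, and that no summary of smaller order will do. For the multivariate scores, the algorithm reaches rate $N^{-1/2}$ with order $N^{1/3}$ image scores, and every competitor needs that many bits. For the eigenvalue, one bit per subject suffices.

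Existing work does not answer the question. \citet{Gol} study the choice of $M_j$ by simulation. Minimax results for functional principal components, such as those of \citet{Bel} and \citet{YY}, measure the effect of discretization and noise and give the estimator access to all observations. The closest results concern covariance estimation under communication constraints, when the coordinates of a finite-dimensional vector are held by different parties. \citet{HS} estimate $K$ correlations from $B$ bits with total squared error of order $K^2/B$, and \citet{HLPS} prove a matching lower bound for $K=1$. \citet{RYA} obtain the minimax rates for covariance matrices up to logarithmic factors and show that interaction can reduce the cost. \citet{TH} treat sparse cross-covariances. Applied to a single block of univariate scores, these results suggest the power of $B$ in the eigenfunction rate below. They are worst-case bounds in terms of the dimension, however, and do not give the rate for a prescribed spectrum. Nor do they cover the recovery of the subjects' scores, or a second step that knows the univariate sample eigenfunctions exactly, as the Happ--Greven algorithm does.

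The main result of this paper, Prop.~\ref{prop:main}, gives matching upper and lower bounds for the leading eigenvalue, eigenfunction and scores of Gaussian data under an eigengap condition. It holds for all univariate spectra of infinite rank and all budgets above a constant, with no logarithmic gaps. The lower bounds allow the second step to know all univariate sample covariance operators to infinite precision. Given this information the subjects are no longer independent, so the proofs rely on invariance under rotations of the sample. The upper bounds are attained by an algorithm that needs no population quantities and no univariate eigengaps.

Section~\ref{sec:theory} defines two-step procedures and the two quantities that determine their accuracy. Section~\ref{sec:mfpca} presents the algorithm and the minimax rates, and Section~\ref{sec:appl} evaluates them for curves and images. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the appendix.

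\section{Theoretical Foundations of Two-Step Procedures}\label{sec:theory}

\subsection{Data Structure and Notation}

Let $X=(X^{(1)},\ldots,X^{(p)})$, $p\ge2$, be a centered random element of $\mathcal H=L^2(\mathcal T_1)\times\cdots\times L^2(\mathcal T_p)$, where $\mathcal T_j\subset\R^{d_j}$. The scalar product on $\mathcal H$ is the sum of those of the factors. Fixed weights can be absorbed by rescaling the elements. The symbol $\|\cdot\|$ stands for Hilbert space norms and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

The covariance operator $\Gamma$ of $X$ has eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and orthonormal eigenfunctions $\psi_m$. Its diagonal blocks $\Gamma^{(j)}$ have eigenvalues $\lambda^{(j)}=(\lambda^{(j)}_1\ge\lambda_2^{(j)}\ge\cdots)$ and eigenfunctions $\phi_k^{(j)}$. For a sample $X_1,\ldots,X_N$, the $m$-th scores form the vector $\rho_m=(\ip{X_i}{\psi_m})_{i\le N}\in\R^N$. Hats denote the corresponding quantities for the uncompressed sample covariance $\hat\Gamma=N^{-1}\sum_iX_i\otimes X_i$. Tildes denote the output of a procedure.

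\subsection{Two-Step Procedures}

Let $\omega$ be a random element that is independent of the data. A \emph{two-step procedure} with budgets $B_1,\ldots,B_p\in\mathbb N$ consists of the following measurable maps.
\begin{enumerate}
\item For each $j$, a summary $W_j\in\{0,1\}^{B_j}$ is computed from $X_1^{(j)},\ldots,X_N^{(j)}$ and $\omega$.
\item The output is computed from $W_1,\ldots,W_p$, from $\hat\Gamma^{(1)},\ldots,\hat\Gamma^{(p)}$ and from $\omega$.
\end{enumerate}
Write $b_j=B_j/N$ for the number of bits per subject and $B_*=\min_jB_j$. The summaries may be nonlinear and may mix subjects. They are measured in bits because a single unrestricted real number could encode the whole sample.

The Happ--Greven algorithm, with scores stored to $L$ bits each, is a two-step procedure with $b_j=LM_j$. So is its extension to general expansions in $M_j$ basis functions, provided that the basis is fixed or is computed from $\hat\Gamma^{(j)}$. The basis functions themselves cost nothing.

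In a \emph{feedback procedure}, each $W_j$ is sent in two parts of fixed lengths that add up to $B_j$. The second part may also depend on the first parts of all elements and on $\hat\Gamma^{(1)},\ldots,\hat\Gamma^{(p)}$.

\subsection{Two Functionals of a Univariate Spectrum}

Let $\lambda$ be a nonincreasing summable sequence with $\lambda_1>0$, and put $S_K=\sum_{k\le K}\lambda_k^{1/2}$. For $B\ge1$ and $b\ge0$, define
\[
F(\lambda,B)=\min_{K\ge0}\Big\{\lambda_{K+1}+\frac{S_K^2}{B}\Big\},\qquad
E(\lambda,b)=\sup_{K\ge1}\,2^{-b/K}(\lambda_1\cdots\lambda_K)^{1/K}.
\]
Up to absolute constants, $E(\lambda,b)$ is an entropy number of the operator with eigenvalues $\lambda$: it is the smallest radius at which $2^b$ balls cover the image of the unit ball \citep{GKS}. This interpretation is not needed in the proofs.

\begin{prop}\label{prop:FE}
\leavevmode
\begin{enumerate}
\item Let $K=K(\lambda,B)$ be the largest integer $K\ge1$ with $S_K^2\le B\lambda_K$. Then $K\le B^{1/2}$, $\lambda_{K+1}\le4F(\lambda,B)$ and
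\[
S_K^2/B\le F(\lambda,B)\le5S_K^2/B\le5B^{-1/2}\sum\nolimits_k\lambda_k .
\]
\item $E(\lambda,b)$ is the smallest $x>0$ with $\sum_k\log_2^+(\lambda_k/x)\le b$. For $b\ge1$, $E(\lambda,b-1)\le2E(\lambda,b)$.
\end{enumerate}
\end{prop}

\section{Multivariate FPCA from Univariate Summaries}\label{sec:mfpca}

\subsection{Estimation}\label{sec:algo}

Truncation spends the same effort on every retained univariate component. The following algorithm spends less on components with small eigenvalues. The allocation follows the idea of variable subspace and multilevel sampling \citep{CDMR}. Dithered one-bit measurements have been used for covariance estimation by \citet{DMR}.

\textbf{Eigenvalues and eigenfunctions:} Suppose that $B_*\ge4$ and that all $\hat\Gamma^{(j)}$ are nonzero.
\begin{enumerate}
\item Carry out a univariate FPCA of each element. For each index $a=(j,k)$ with $\hat\lambda_a:=\hat\lambda_k^{(j)}>0$, regard $\hat\phi_a:=\hat\phi_k^{(j)}$ as a member of $\mathcal H$ and form the standardized scores $\hat z_a=\hat\lambda_a^{-1/2}(\ip{X_i}{\hat\phi_a})_{i\le N}$. Retain the indices with $k\le K_j:=K(\hat\lambda^{(j)},B_j)$, and for these put
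\[
n_a=\bigg\lceil\frac{B_j}{4}\bigg(\frac{\hat\lambda_a^{1/2}}{\sum_{n\le K_j}(\hat\lambda_n^{(j)})^{1/2}}+\frac{\hat\lambda_a}{\tr\hat\Gamma^{(j)}}\bigg)\bigg\rceil .
\]
\item Let $\omega$ contain vectors $g_t\sim\mathrm N(0,I_N)$ and variables $u_{ta}$ with density $\frac12e^{-|u|}$, all independent. Put $\zeta_{ta}=N^{-1/2}g_t^\top\hat z_a$. Element $j$ sends the bits $1\{u_{ta}<\zeta_{ta}\}$, $t\le n_a$, for its retained indices. This takes at most $B_j/2+K_j\le B_j$ bits.
\item Compute $q_{ta}=2e^{|u_{ta}|}(1\{u_{ta}<\zeta_{ta}\}-1\{u_{ta}<0\})$. Define a symmetric matrix $\tilde\Gamma$ in the basis $(\hat\phi_a)$ as follows. For retained $a$, set $\tilde\Gamma_{aa}=\hat\lambda_a$. For retained $a,a'$ from different elements, set
\[
\tilde\Gamma_{aa'}=\frac{(\hat\lambda_a\hat\lambda_{a'})^{1/2}}{n_a\wedge n_{a'}}\sum\nolimits_{t\le n_a\wedge n_{a'}}q_{ta}q_{ta'} .
\]
All other entries are zero. Return the $m$-th eigenvalue $\tilde\nu_m$ of $\tilde\Gamma$, clipped to $[0,\tr\hat\Gamma]$, and an associated unit eigenfunction $\tilde\psi_m$.
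\end{enumerate}

\textbf{Scores:} Suppose that $B_*\ge N\ge4$. Run steps 1--3 with budget $N$ for every element, and use the remaining bits as follows.
\begin{enumerate}\setcounter{enumi}{3}
\item Put $E_j=E(\hat\lambda^{(j)},b_j-1)$ and $\delta_a=11E_j/\hat\lambda_a$ for every index $a=(j,k)$. If $\delta_a\le1$, round the entries of $\hat z_a$ independently and without bias to adjacent points of $\delta_a\mathbb Z$, and send the result $\tilde z_a$. Otherwise put $\tilde z_a=0$. Return $\tilde\rho_m=\sum_a\hat\lambda_a^{1/2}\ip{\tilde\psi_m}{\hat\phi_a}\tilde z_a$.
\end{enumerate}
The vectors $\tilde z_a$ do not depend on $\tilde\psi_m$, so this is still a two-step procedure. The next result compares the output with the uncompressed sample MFPCA. It requires no model for the data.

\begin{prop}[Compression Error]\label{prop:algo}
Fix any data with all $\hat\Gamma^{(j)}\ne0$, $\tr\hat\Gamma\le T$ and $\min(\hat\nu_{m-1}-\hat\nu_m,\hat\nu_m-\hat\nu_{m+1})\ge\gamma>0$, where $\hat\nu_0=\infty$. Orient $\tilde\psi_m$ so that $\ip{\tilde\psi_m}{\hat\psi_m}\ge0$. If $B_*\ge4$, steps 1--3 give
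\[
\E_\omega(\tilde\nu_m-\hat\nu_m)^2\le\frac C{B_*},\qquad
\E_\omega\|\tilde\psi_m^{(j)}-\hat\psi_m^{(j)}\|^2\le C\Big\{\frac1{B_*}+F(\hat\lambda^{(j)},B_j)\Big\}.
\]
If $B_*\ge N\ge4$, the procedure for the scores respects the budgets and gives
\[
N^{-1}\E_\omega\|\tilde\rho_m-\hat\rho_m\|^2\le C\Big\{\frac1N+\sum\nolimits_jE(\hat\lambda^{(j)},b_j)^2\Big\}.
\]
The constant $C$ depends only on $p$, $T$ and $\gamma$.
\end{prop}

\subsection{Minimax Properties}

From now on, assume the following.
\begin{gather}
X_1,\ldots,X_N\text{ are independent centered Gaussian with covariance }\Gamma. \tag{A1}\label{A1}\\
\Gamma^{(1)},\ldots,\Gamma^{(p)}\text{ are fixed trace class operators of infinite rank.}\tag{A2}\label{A2}\\
\nu_1-\nu_2\ge\gamma,\text{ where }0<\gamma\le\gamma_0 .\tag{A3}\label{A3}
\end{gather}
The constant $\gamma_0>0$ is given in Lemma~\ref{lem:family} and depends only on the leading univariate eigenvalues. Some such restriction on $\gamma$ is needed for the model to be nonempty. The unknown parameters are the cross-covariances between the elements. Procedures may depend on $\gamma$ and on the true $\Gamma^{(j)}$, which only strengthens the lower bounds.

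Let $\dpm(u,v)=\min(\|u-v\|,\|u+v\|)$. The minimax risks are
\begin{align*}
\cR_{\rm val}&=\inf\sup\E(\tilde\nu_1-\nu_1)^2, &
\cR_{\rm sc}&=\inf\sup N^{-1}\E\,\dpm(\tilde\rho_1,\rho_1)^2,\\
\cR_{\rm fun}&=\inf\sup\E\,\dpm(\tilde\psi_1,\psi_1)^2, &
\cR_{\rm fun}^{(j)}&=\inf\sup\E\,\dpm(\tilde\psi_1^{(j)},\psi_1^{(j)})^2 .
\end{align*}
Each infimum is over the two-step procedures with the given budgets. Each supremum is over all $\Gamma$ that have the diagonal blocks in \eqref{A2} and satisfy \eqref{A3}. The constants $c$, $C$, $N_0$ and those implied by $\asymp$ depend only on $p$, $\gamma$ and the univariate spectra.

\begin{prop}[Minimax Rates]\label{prop:main}
Under \eqref{A1}--\eqref{A3}, for all $N\ge N_0$ and all budgets with $B_*\ge N_0$,
\begin{align}
\cR_{\rm val}&\asymp N^{-1}+B_*^{-1},\label{eq:val}\\
\cR_{\rm fun}&\asymp N^{-1}+\sum\nolimits_jF(\lambda^{(j)},B_j),\label{eq:fun}\\
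\cR_{\rm sc}&\asymp N^{-1}+\sum\nolimits_jE(\lambda^{(j)},b_j)^2.\label{eq:sc}
\end{align}
If $B_*\ge N$, then also
\begin{equation}
\cR_{\rm fun}^{(j)}\asymp N^{-1}+F(\lambda^{(j)},B_j),\qquad j=1,\ldots,p.\label{eq:funj}
\end{equation}
The lower bounds contributed by element $j$ remain valid if the second step receives the complete data of all other elements.
\end{prop}

By \eqref{eq:funj}, a rough image does not slow down the estimation of the curve element of $\psi_1$, as long as the image passes on one bit per subject. Since $K(\lambda^{(j)},B)\to\infty$ as $B\to\infty$, Prop.~\ref{prop:FE} and \eqref{eq:fun} show that $\cR_{\rm fun}=O(N^{-1})$ is attainable with bounded $b_1,\ldots,b_p$ if and only if
\[
\sum\nolimits_k(\lambda_k^{(j)})^{1/2}<\infty\quad\text{for all }j .
\]
By \eqref{eq:sc}, bounded $b_j$ never give uniformly consistent scores.

These costs arise because an element has to be summarized before it is known which of its directions covary with the other elements. The next result makes this precise.

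\begin{prop}[Feedback]\label{prop:feedback}
Assume \eqref{A1}--\eqref{A3}, $N\ge N_0$ and $B_*\ge2N$. If the infima are taken over feedback procedures, then
\[
\cR_{\rm fun}\asymp N^{-1},\qquad\cR_{\rm sc}\asymp N^{-1}+\sum\nolimits_j4^{-b_j}.
\]
\end{prop}

To compare the Happ--Greven algorithm with these limits, two by-products of the proofs are enough. Let $P$ project $\mathcal H$ onto the span of the $\hat\phi_k^{(j)}$ with $k\le M_j$, $j\le p$, where all $M_j\ge1$. The algorithm returns the leading eigenfunction $\tilde\psi_1$ of $P\hat\Gamma P$ and the scores $\tilde\rho_1=(\ip{X_i}{\tilde\psi_1})_{i\le N}$.

\begin{prop}[Truncation]\label{prop:HG}
Under \eqref{A1}--\eqref{A3} and for $N\ge N_0$, the Happ--Greven algorithm in exact arithmetic satisfies
\[
\sup N^{-1}\E\,\dpm(\tilde\rho_1,\rho_1)^2\le C\Big\{\frac1N+\sum\nolimits_j(\lambda_{M_j+1}^{(j)})^2\Big\},\qquad
\sup\E\,\dpm(\tilde\psi_1^{(j)},\psi_1^{(j)})^2\ge c\,\lambda^{(j)}_{2M_j+1}.
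\]
\end{prop}

\section{Application -- Curves and Images}\label{sec:appl}

Assume \eqref{A1}--\eqref{A3} and consider an element with $\lambda_k\asymp k^{-\alpha}$, $\alpha>1$. A Mat\'ern field of smoothness $s$ on a $d$-dimensional cube has $\alpha=1+2s/d$ \citep{Wid}. The sum $S_K$ has order $K^{1-\alpha/2}$, $\log K$ or $1$ according to whether $\alpha<2$, $\alpha=2$ or $\alpha>2$. Moreover, $(\lambda_1\cdots\lambda_K)^{1/K}\asymp K^{-\alpha}$. With Prop.~\ref{prop:FE} it follows for $B\ge2$ and $b\ge1$ that
\[
F(\lambda,B)\asymp\begin{cases}B^{-\alpha/2},&1<\alpha<2,\\ B^{-1}\log^2B,&\alpha=2,\\ B^{-1},&\alpha>2,\end{cases}
\qquad\qquad E(\lambda,b)\asymp b^{-\alpha}.
\]
Table~\ref{tab} lists the resulting budgets. For Mat\'ern fields, a bounded number of bits per subject gives a root-$N$ eigenfunction exactly when $s>d/2$. Brownian motion has $\alpha=2$, and needs order $\log^2N$ bits per subject.

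\begin{table}[ht]
\centering
\caption{Order of the number of bits per subject that is necessary and sufficient for minimax risk $O(N^{-1})$, for an element with $\lambda_k\asymp k^{-\alpha}$. The other elements are assumed to meet their own requirements.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\hline\hline
&\multicolumn{3}{c}{Two-step procedures}&Feedback\\
&$1<\alpha<2$&$\alpha=2$&$\alpha>2$&$\alpha>1$\\
\hline
Eigenfunction&$N^{2/\alpha-1}$&$\log^2N$&$1$&at most $2$ bits\\
Scores&$N^{1/(2\alpha)}$&$N^{1/4}$&$N^{1/(2\alpha)}$&$\frac12\log_2N+O(1)$ bits\\
Eigenvalue&$1$&$1$&$1$&at most $1$ bit\\
\hline
\end{tabular}
\end{table}

\textbf{Scores:} By Prop.~\ref{prop:HG}, truncating this element after $M$ components contributes $O(M^{-2\alpha})$ to the risk. By \eqref{eq:sc}, every two-step procedure with $O(M)$ bits per subject has risk at least of this order. If the summaries consist of $M$ numbers with $O(\log N)$ bits each, root-$N$ scores require $M\ge cN^{1/(2\alpha)}/\log N$. Truncation achieves them with $M\asymp N^{1/(2\alpha)}$. Thus no other basis and no nonlinear feature map can save more than a logarithmic factor.

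\textbf{Eigenfunction:} Truncation needs $M\ge cN^{1/\alpha}$ for a root-$N$ eigenfunction. For every $\alpha>1$, this exceeds the optimal number of bits by a power of $N$. For a three-dimensional image with exponential covariance ($\alpha=4/3$), order $N^{1/2}$ bits per subject replace at least order $N^{3/4}$ scores.

\section{Discussion and Outlook}\label{sec:disc}

In the Gaussian model \eqref{A1}--\eqref{A3}, the price of reducing the elements separately depends on the target. It is negligible for the leading eigenvalue, is set by sums of square roots of the univariate eigenvalues for the eigenfunction, and is set by entropy numbers for the scores. When scores are the goal, as in regression or clustering, a substantial improvement on the Happ--Greven algorithm under polynomial decay requires going back to the univariate data. One such pass is enough.

The minimax results concern the leading component, a known mean and a fixed number of elements. Prop.~\ref{prop:algo} covers every separated component and arbitrary data, but the optimal dependence on $m$, $p$ and the eigengap is not determined here. The upper bounds use shared randomness and fully observed functions. The joint effect of compression and sparse sampling remains open.

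\section*{Proofs of Propositions}

\subsection*{Upper Bounds}

\begin{proof}[Proof of Prop.~\ref{prop:FE}]
1. The condition $S_K^2\le B\lambda_K$ holds for $K=1$. It forces $\lambda_K>0$ and, as $S_K^2\ge K^2\lambda_K$, also $K\le B^{1/2}$. For the largest such $K$, $\lambda_{K+1}<S_{K+1}^2/B\le4S_K^2/B$, so $F\le5S_K^2/B$. For $K'\ge K$ one has $S_{K'}\ge S_K$, and for $K'<K$ one has $\lambda_{K'+1}\ge\lambda_K\ge S_K^2/B$. Hence $F\ge S_K^2/B$. Finally, $S_K^2\le K\sum_k\lambda_k$.

2. By monotonicity, $\sum_k\log_2^+(\lambda_k/x)=\max_{K\ge0}\sum_{k\le K}\log_2(\lambda_k/x)$. This is at most $b$ if and only if $x\ge E(\lambda,b)$. The last claim follows from $2^{1/K}\le2$.
\end{proof}

The following perturbation bound is standard. It is proved here because it is needed without any smallness condition.

\begin{lemma}\label{lem:pert}
Let $A$ and $A+\Delta$ be symmetric matrices, or positive compact operators, with $m$-th eigenpairs $(\nu,\psi)$ and $(\tilde\nu,\tilde\psi)$, where $\ip{\tilde\psi}{\psi}\ge0$. Let $\nu$ be simple and at distance at least $\gamma$ from the rest of the spectrum of $A$. Define $L=(\nu-A)^{-1}$ on $\psi^\perp$ and $L\psi=0$. Then
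\[
\|\tilde\psi-\psi\|\le\frac{3\|\Delta\|}\gamma,\quad
\|\tilde\psi-\psi-L\Delta\psi\|\le\frac{11\|\Delta\|^2}{\gamma^2},\quad
|\tilde\nu-\nu-\ip\psi{\Delta\psi}|\le\frac{6\|\Delta\|^2}\gamma .
\]
\end{lemma}

\begin{proof}
Put $\Delta'=\Delta-(\tilde\nu-\nu)I$. Weyl's inequality gives $\|\Delta'\|\le2\|\Delta\|$, and $(\nu-A)\tilde\psi=\Delta'\tilde\psi$. The component of $\tilde\psi$ orthogonal to $\psi$ is therefore
\[
\tilde\psi_\perp=L\Delta'\tilde\psi=L\Delta\psi+L\Delta'(\tilde\psi-\psi).
\]
The first bound follows from $\|\tilde\psi-\psi\|\le\sqrt2\|\tilde\psi_\perp\|$ and $\|L\|\le1/\gamma$. The second follows from $\tilde\psi-\psi=\tilde\psi_\perp-\frac12\|\tilde\psi-\psi\|^2\psi$. For the third, $\ip\psi{\Delta'\tilde\psi}=0$ implies $|\ip\psi{\Delta'\psi}|\le\|\Delta'\|\,\|\tilde\psi-\psi\|$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:algo}]
The data are fixed, so hats and the index $m$ are dropped, and $\E=\E_\omega$. All operators are written as matrices in the basis $(\phi_a)$. Clipping can only reduce the error of $\tilde\nu$ and is ignored.
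\begin{enumerate}
\item \emph{Factorization.} Let $\Lambda=\operatorname{diag}(\lambda_a)$ and $R_{aa'}=z_a^\top z_{a'}/N$. Then $\Gamma=\Lambda^{1/2}R\Lambda^{1/2}$. The matrix $R$ is positive semidefinite and its $p$ diagonal blocks are identities, so $\|R\|\le p$. Since $\nu\ge\gamma$,
\begin{equation}
\psi=\Lambda^{1/2}f,\qquad f=\nu^{-1}R\Lambda^{1/2}\psi,\qquad\|f\|\le C_0:=pT^{1/2}/\gamma .\label{eq:source}
\end{equation}
The operator $L$ of Lemma~\ref{lem:pert} for $A=\Gamma$ satisfies $\nu L=I-\psi\otimes\psi+L\Gamma$. For any vector $v$, both $|\ip\psi v|$ and $\|\Gamma v\|$ are at most $C\|\Lambda^{1/2}v\|$. Hence $\|Lv-v/\nu\|\le C\|\Lambda^{1/2}v\|$. With $\Delta=\tilde\Gamma-\Gamma$, the lemma now gives
\begin{align}
|\tilde\nu-\nu|+\|\Lambda^{1/2}(\tilde\psi-\psi)\|&\le C\big(\|\Lambda^{1/2}\Delta\psi\|+\|\Delta\|^2\big),\label{eq:p1}\\
\|\tilde\psi^{(j)}-\psi^{(j)}\|&\le C\big(\|(\Delta\psi)^{(j)}\|+\|\Lambda^{1/2}\Delta\psi\|+\|\Delta\|^2\big).\label{eq:p2}
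\end{align}

\item \emph{Truncation.} Let $P$ project onto the retained indices and put $Q=I-P$. Split $\Delta=\Delta_0+D$, where $\Delta_0=P\Gamma P-\Gamma=-Q\Gamma-P\Gamma Q$. Let $\tau_j=\lambda^{(j)}_{K_j+1}$ and $\tau=\max_j\tau_j$. Then $\|Q\Gamma\|\le C\tau^{1/2}$. By \eqref{eq:source}, $\|(Q\psi)^{(j)}\|\le C\tau_j^{1/2}$ and $\|\Lambda^{1/2}Q\psi\|\le C\tau$. As $\Delta_0\psi=-\nu Q\psi-P\Gamma Q\psi$,
\begin{equation}
\|\Delta_0\|^2+\|\Lambda^{1/2}\Delta_0\psi\|\le C\tau,\qquad\|(\Delta_0\psi)^{(j)}\|\le C(\tau_j^{1/2}+\tau).\label{eq:bias}
\end{equation}
Write $F_j=F(\lambda^{(j)},B_j)$. By Prop.~\ref{prop:FE}, $\tau_j\le4F_j\le CB_*^{-1/2}$.

\item \emph{Sampling.} The $\zeta_{ta}$ are standard normal with $\E\zeta_{ta}\zeta_{ta'}=R_{aa'}$. Integration over $u_{ta}$ gives $\E(q_{ta}\mid g_t)=\zeta_{ta}$ and $\E(q_{ta}^8\mid g_t)\le2^7e^{7|\zeta_{ta}|}$. For $a\ne a'$, the products $q_{ta}q_{ta'}$ are thus independent over $t$, with mean $R_{aa'}$ and bounded fourth moment. Consequently
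\[
(\E D_{aa'}^4)^{1/4}\le C(\lambda_a\lambda_{a'})^{1/2}\big(n_a^{-1/2}+n_{a'}^{-1/2}\big)
\]
for retained $a,a'$, and $D_{aa'}=0$ otherwise. Summing over the retained indices of element $j$, the choice of $n_a$ gives
\[
\sum\nolimits_a\lambda_a/n_a\le4F_j,\qquad\sum\nolimits_a\lambda_a^2/n_a\le4T^2/B_j .
\]
Minkowski's inequality yields $(\E\|D\|_F^4)^{1/2}\le C\sum_jF_j\le CB_*^{-1/2}$. Together with \eqref{eq:source} and the Cauchy--Schwarz inequality, it also yields
\[
\{\E(D\psi)_a^2\}^{1/2}\le C\lambda_a^{1/2}\sum\nolimits_{a'}\lambda_{a'}|f_{a'}|\big(n_a^{-1/2}+n_{a'}^{-1/2}\big)\le C\lambda_a^{1/2}\big(n_a^{-1/2}+B_*^{-1/2}\big).
\]
Summing the squares and using \eqref{eq:bias} gives
\begin{equation}
\E\|\Delta\|^4+\E\|\Lambda^{1/2}\Delta\psi\|^2\le C/B_*,\qquad\E\|(\Delta\psi)^{(j)}\|^2\le C(F_j+1/B_*).\label{eq:mom}
\end{equation}
By \eqref{eq:p1} and \eqref{eq:p2}, this proves the first two claims.

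\item \emph{Scores.} Let $\delta_a\le1$. Since $\|z_a\|=N^{1/2}$, the cubes of side $\delta_a$ centered at the possible values of $\tilde z_a$ lie in the ball of radius $2.5N^{1/2}$. This ball has volume at most $(2.5\sqrt{2\pi e})^N\le11^N$. So $\tilde z_a$ belongs to a known set of at most $(11/\delta_a)^N=(\lambda_a/E_j)^N$ points. By Prop.~\ref{prop:FE}, the product of these numbers over element $j$ is at most $2^{B_j-N}$, and the budget is respected.

Put $w=\Lambda^{1/2}(\tilde\psi-\psi)$ and $v=\Lambda^{1/2}\tilde\psi=\Lambda f+w$. By \eqref{eq:p1} and \eqref{eq:mom} with budgets $N$, $\E\|w\|^2\le C/N$. Now
\[
\tilde\rho-\rho=\sum\nolimits_aw_az_a+\sum\nolimits_av_a(\tilde z_a-z_a).
\]
The first sum has squared norm at most $pN\|w\|^2$. In the second, the terms with $\delta_a\le1$ are independent and centered given $\tilde\psi$, and the remaining terms are controlled by $\|R\|\le p$. Its conditional mean squared norm is thus at most
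\[
pN\sum\nolimits_av_a^2\min(1,\delta_a)^2\le CN\big(\max\nolimits_jE_j^2+\|w\|^2\big).
\]
Finally, $E_j\le2E(\lambda^{(j)},b_j)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of the upper bounds in Prop.~\ref{prop:main}]
From here on, $T=\sum_j\tr\Gamma^{(j)}$. Let $A$ have $N$ independent centered Gaussian rows with covariance $\Sigma$. Chevet's inequality \citep[Section 8.7]{Ver} gives $\E\|A\|\le C\{(N\|\Sigma\|)^{1/2}+(\tr\Sigma)^{1/2}\}$. By Gaussian concentration, $\|A\|$ exceeds its mean by $(N\|\Sigma\|)^{1/2}$ with probability at most $e^{-N/2}$. Apply this to element $j$, projected onto the orthogonal complement of $\phi_1^{(j)},\ldots,\phi_{k-1}^{(j)}$, for each $k\le N$. The min-max principle shows that, outside an event of probability at most $pNe^{-N/2}$,
\begin{equation}
\hat\lambda_k^{(j)}\le C_1\max(\lambda_k^{(j)},N^{-1})\quad\text{for all }j,k.\label{eq:emp}
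\end{equation}
Let $\Omega$ be the event that \eqref{eq:emp} holds, $\|\hat\Gamma-\Gamma\|\le\gamma/4$ and $\tr\hat\Gamma\le2T$. The fourth moments of $\|\hat\Gamma-\Gamma\|_F$ and $\tr\hat\Gamma-T$ are at most $CN^{-2}$, so $\Prob(\Omega^c)\le CN^{-2}$.

Omit the index $j$. On $\Omega$,
\[
F(\hat\lambda,B)\le C_1\{F(\lambda,B)+N^{-1}\},\qquad E(\hat\lambda,b)\le C_1\max\{E(\lambda,b),N^{-1}\}.
\]
For the first inequality, let $K$ attain the minimum in $F(\lambda,B)$, and use $\min(K,\#\{k:\lambda_k\ge N^{-1}\})$ in $F(\hat\lambda,B)$. For the second, denote its right-hand side by $x$. Then $\log_2^+(\hat\lambda_k/x)\le\log_2^+\{\lambda_k/E(\lambda,b)\}$ for every $k$, and Prop.~\ref{prop:FE} applies.

On $\Omega$, Prop.~\ref{prop:algo} holds with $2T$ and $\gamma/2$. By Weyl's inequality and Lemma~\ref{lem:pert}, each of $|\hat\nu_1-\nu_1|$, $\dpm(\hat\psi_1,\psi_1)$ and $N^{-1/2}\dpm(\hat\rho_1,\rho_1)$ is at most $C\|\hat\Gamma-\Gamma\|$ there, and $\E\|\hat\Gamma-\Gamma\|^2\le C/N$. For any data, each loss has mean at most $C(1+\tr\hat\Gamma)^2$ over $\omega$. The contribution of $\Omega^c$ is therefore at most $C\,\Prob(\Omega^c)^{1/2}\le C/N$.

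This proves the upper bounds in \eqref{eq:val} and \eqref{eq:funj}, and in \eqref{eq:fun} because $F(\lambda,B)\ge\lambda_1/B$. It proves the one in \eqref{eq:sc} if $B_*\ge N$. If some $b_j<1$, then $E(\lambda^{(j)},b_j)\ge\lambda_1^{(j)}/2$, and $\tilde\rho_1=0$ attains the bound.
\end{proof}

\subsection*{Lower Bounds}

\textbf{A submodel:} Fix $j$, and write $\lambda_k,\phi_k,B,b,W$ for the quantities of element $j$. Put $G=\hat\Gamma^{(j)}$. The sample of this element is $\cX=\sum_k\lambda_k^{1/2}z_k\otimes\phi_k$, where now the $z_k$ are independent $\mathrm N(0,I_N)$ vectors. Orthogonal matrices $O$ act on $\cX$ by $z_k\mapsto Oz_k$. They leave $G$ unchanged, and $G$ determines all scalar products $z_k^\top z_n$.

Let $\mu$ be the largest univariate eigenvalue among the other elements. Denote its eigenfunction by $\chi$ and its standardized scores by $y\in\R^N$. For $K\ge1$ and $\theta=(\theta_2,\ldots,\theta_K)$ with $\|\theta\|\le1/4$, put $Z=(z_1,\ldots,z_K)$ and
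\[
r=r(\theta)=\big((1/4-\|\theta\|^2)^{1/2},\theta_2,\ldots,\theta_K\big)^\top,\qquad y=Zr+\sigma\varepsilon,\qquad\sigma^2=3/4,
\]
where $\varepsilon\sim\mathrm N(0,I_N)$ is independent of $\cX$. All remaining standardized univariate scores are independent of each other and of $(\cX,\varepsilon)$, and are included in $\omega$. This defines a covariance $\Gamma_\theta$ with the prescribed diagonal blocks. The complete data of the other elements are a function of $(y,\omega)$. The output of a procedure is thus a function of $(W,G,y,\omega)$, even if it has access to those data. Let $\boldsymbol e_k$ be the unit vector of the coordinate $\theta_k$, and write $\partial_k=\partial/\partial\theta_k$.

\begin{lemma}\label{lem:family}
There are $\gamma_0>0$ and $\delta\in(0,1/4]$ such that the following holds for all $j$, $K$ and $\theta$. The operator $\Gamma_\theta$ has $\nu_1-\nu_2\ge\gamma_0$. Its leading eigenfunction is $x_0\chi+\sum_{k\le K}x_k\phi_k$, where $x_k=h_k\lambda_k^{1/2}r_k$ for $k\ge1$. The functions $x_0$ and $h_k$ take values in $[c,C]$ and are even in each coordinate of $\theta$. If $k\ge2$ and $|\theta_k|\le\delta$, then $\partial_kx_k\ge c\lambda_k^{1/2}$. Moreover,
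\begin{equation}
\partial_k\nu_1=2x_0^2\mu\theta_k\Big(\frac{\lambda_k}{\nu_1-\lambda_k}-\frac{\lambda_1}{\nu_1-\lambda_1}\Big).\label{eq:dnu}
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda^*=\max(\lambda_1,\mu)$. The compression of $\Gamma_\theta$ to $\chi^\perp$ is diagonal with entries at most $\lambda^*$, so $\nu_2\le\lambda^*$. The compression to the span of $\phi_1$ and $\chi$ has diagonal $(\lambda_1,\mu)$ and off-diagonal entry $r_1(\lambda_1\mu)^{1/2}$, where $r_1\ge1/4$. Hence
\[
\nu_1-\lambda^*\ge\tfrac12\big[\{(\lambda_1-\mu)^2+\lambda_1\mu/4\}^{1/2}-|\lambda_1-\mu|\big]>0 .
\]
Let $\gamma_0$ be the minimum of this bound over $j$. With $x_0>0$, the eigenvalue equations and the normalization read
\[
h_k=\frac{x_0\mu^{1/2}}{\nu_1-\lambda_k},\qquad
\nu_1-\mu=\mu\sum_{k\le K}\frac{\lambda_kr_k^2}{\nu_1-\lambda_k},\qquad
x_0^{-2}=1+\mu\sum_{k\le K}\frac{\lambda_kr_k^2}{(\nu_1-\lambda_k)^2}.
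\]
They give the evenness and, since $\gamma_0\le\nu_1-\lambda_k\le T$ and $\|r\|=1/2$, the bounds on $x_0$ and $h_k$. Implicit differentiation of the second equation, with $\partial_kr_1^2=-2\theta_k$, gives \eqref{eq:dnu}. Hence $\partial_k\nu_1$, $\partial_kx_0$ and $\partial_kh_k$ are bounded uniformly in $k$ and $K$. The remaining claim follows from $\partial_kx_k=\lambda_k^{1/2}(h_k+\theta_k\partial_kh_k)$.
\end{proof}

The law of $(\cX,\omega)$ does not depend on $\theta$. The likelihood score of the complete data is therefore $s=Y^\top\varepsilon/\sigma$, where $Y=ZJ$ and $J=\partial r/\partial\theta$. Here $J^\top r=0$ and $\|J\|^2=1+\|\theta\|^2/r_1^2\le4/3$. Define
\[
I_k(\theta)=\E_\theta\big[\{\E_\theta(s_k\mid W,G,y,\omega)\}^2\big].
\]
The next lemma shows that $B$ bits carry total Fisher information $O(B+K)$, even when $G$ is known. The use of sub-Gaussian tails to bound the information in a finite message follows \citet{BHO}. The Gaussian comparison in the first step is a device of \citet{MP}.

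\begin{lemma}\label{lem:fisher}
For a two-step procedure and $2\le K\le N$, $\sum_{k=2}^KI_k(\theta)\le C\min(B+K,NK)$.
\end{lemma}

\begin{proof}\leavevmode
\begin{enumerate}
\item If $O$ is Haar distributed on the orthogonal group in dimension $n$, then for every matrix $A$
\begin{equation}
\E\exp\ip AO_F\le\exp\{3\|A\|_F^2/(2n)\}.\label{eq:haar}
\end{equation}
To see this, write a standard Gaussian $n\times n$ matrix as $U=O|U|$, where $O$ is Haar distributed and independent of $|U|=(U^\top U)^{1/2}$. By symmetry, $\E|U|=c_nI$. Jensen's inequality gives $\E\exp(c_n\ip AO_F)\le\E\exp\ip AU_F=\exp(\|A\|_F^2/2)$. A uniformly chosen singular value of $U$ has mean $c_n$, second moment $n$ and fourth moment $n(2n+1)$. H\"older's inequality gives $c_n^2\ge n^2/(2n+1)\ge n/3$, and \eqref{eq:haar} follows.

\item Fix $\theta$ and condition on $\omega$. Let $v=Zr$ and $\bar Y=\E(Y\mid W,G,v)$. The observation $(W,G,y)$ is a function of $(W,G,v,\varepsilon)$, and $\varepsilon$ is independent of $\cX$. Thus
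\[
\sum\nolimits_kI_k\le\sigma^{-2}\E\|\bar Y^\top\varepsilon\|^2=\sigma^{-2}\E\|\bar Y\|_F^2 .
\]
The bound $CNK$ follows from $\E\|\bar Y\|_F^2\le\E\|Y\|_F^2$.

\item Let $\Pi$ project $\R^N$ onto $v$. Since $J^\top r=0$, $Y$ is independent of $v$, and $\E\|\Pi Y\|_F^2=\|J\|_F^2\le2K$. Hence
\begin{equation}
\E\ip{\bar Y}{\Pi Y}_F\le\tfrac14\E\|\bar Y\|_F^2+2K.\label{eq:par}
\end{equation}

\item Put $Y'=(I-\Pi)Y$. Gaussian regression gives $\cX=v\otimes f+\cX'$, where $f$ is deterministic and $\cX'$ is independent of $v$ with i.i.d.\ centered Gaussian rows. Given $\cX$, draw $O$ from the Haar measure on the orthogonal maps that fix $v$. Then $(O\cX,G,v)$ has the same law as $(\cX,G,v)$. The quantity $\kappa=3\|Y\|^2/(N-1)$ is a function of $G$, and $\E\kappa\le C$ because $K\le N$. Apply \eqref{eq:haar} on $v^\perp$, and use $\|AY'^\top\|_F\le\|A\|_F\|Y\|$. For every matrix $A$ that is a function of $(G,v)$, this gives
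\[
\E\{\exp\ip A{Y'}_F\mid G,v\}\le\exp(\kappa\|A\|_F^2/2).
\]
Given $(G,v)$, the matrix $\bar Y$ takes at most $2^B$ values $m_w$. Take $A=m_w/\kappa$ and sum over $w$ to get
\[
\E\big[\exp\{\kappa^{-1}(\ip{\bar Y}{Y'}_F-\tfrac12\|\bar Y\|_F^2)\}\mid G,v\big]\le2^B .
\]
Jensen's inequality now gives
\begin{equation}
\E\ip{\bar Y}{Y'}_F\le\tfrac12\E\|\bar Y\|_F^2+B\log2\cdot\E\kappa.\label{eq:perp}
\end{equation}
The left-hand sides of \eqref{eq:par} and \eqref{eq:perp} add up to $\E\ip{\bar Y}Y_F=\E\|\bar Y\|_F^2$. Therefore $\E\|\bar Y\|_F^2\le C(B+K)$.\qedhere
\end{enumerate}
\end{proof}

For the scores, the idea is that one summary $W$ has to serve $K$ different cross-covariances. If it serves all of them well, it determines $z_1,\ldots,z_K$ more accurately than its length permits.

\begin{lemma}\label{lem:count}
Let $N\ge N_0$, $\eta\ge N^{-1/2}$ and $1\le K\le TN^{1/2}$. Suppose that a two-step procedure satisfies $N^{-1}\E_\theta\,\dpm(\tilde\rho_1,\rho_1)^2\le\eta^2$ for all $\theta$. Then
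\[
\eta\ge c\,2^{-b/K}(\lambda_1\cdots\lambda_K)^{1/K}.
\]
For $K=1$, the same holds for feedback procedures.
\end{lemma}

\begin{proof}\leavevmode
\begin{enumerate}
\item \emph{Coupling.} Put $\theta^{(1)}=0$ and $\theta^{(k)}=\boldsymbol e_k/4$ for $2\le k\le K$. Realize the $K$ models with the same $(\cX,\omega)$ and with $y_k=Zr(\theta^{(k)})+\sigma\varepsilon_k$, where the $\varepsilon_k$ are independent. Call the joint law $\Prob$. The pair $(W,G)$ is the same in all $K$ models. In model $k$, the true score vector is
\[
x_0\mu^{1/2}y_k+h_1\lambda_1r_1z_1+1\{k\ge2\}\,h_k\lambda_kz_k/4,
\]
with all coefficients evaluated at $\theta^{(k)}$. The coefficient of $z_k$ is at least $c\lambda_k$, also for $k=1$. Replace the true score vector by its estimate with the better sign, and solve for $z_k$. This gives vectors $\tilde z_k$ with
\[
\E\|\tilde z_k-z_k\|^2\le N\beta_k^2,\qquad\beta_k=C\eta/\lambda_k .
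\]
The message $W$ and the $K$ signs together take at most $2^{B+K}$ values $w$. For each value, $\tilde z_k$ is a fixed function $f_{k,w}$ of $(G,\omega,y_k,z_1,\ldots,z_{k-1})$.

\item \emph{Change of measure.} Let $\varrho_k$ be the distance of $z_k$ from the span of $z_1,\ldots,z_{k-1}$. It is a function of $G$, and $\varrho_k^2$ is chi-squared with $N-k+1$ degrees of freedom. Define the event
\[
\mathcal A=\Big\{\min_{k\le K}\varrho_k^2\ge N/2,\quad\min_w\sum\nolimits_{k\le K}\beta_k^{-2}\|f_{k,w}-z_k\|^2\le2NK\Big\}.
\]
Markov's inequality and the chi-squared tail bound give $\Prob(\mathcal A)\ge1/2-Ke^{-cN}\ge1/3$. Under a second law $\Prob_0$, let the $y_k$ be independent $\mathrm N(0,I_N)$ vectors, independent of $(\cX,\omega)$. The Kullback--Leibler divergence of $\Prob$ from $\Prob_0$ is $\frac12NK\log(4/3)\le NK$. By data processing, $\Prob(\mathcal A)\log\{1/\Prob_0(\mathcal A)\}\le NK+\log2$. Hence
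\begin{equation}
\Prob_0(\mathcal A)\ge e^{-6NK}.\label{eq:low}
\end{equation}

\item \emph{Small balls.} Work under $\Prob_0$. Given $z_1,\ldots,z_{k-1}$, the law of $\cX$ is invariant under the orthogonal maps that fix these vectors, and these maps preserve $G$. Given in addition $(G,\omega,y_1,\ldots,y_K)$, the vector $z_k$ is therefore uniform on a sphere of radius $\varrho_k$ and dimension $n=N-k$.

Any ball of radius $t$ has conditional probability at most $(t/\varrho_k)^n$. Indeed, within the affine hull of the sphere, the part of the sphere inside the ball lies on the boundary of a convex set that is contained in a ball of radius $t$. Surface area is monotone under inclusion of convex sets. On $\{\varrho_k^2\ge N/2\}$, the conditional mean of $\exp\{-\|f_{k,w}-z_k\|^2/(2\beta_k^2)\}$ is thus at most
\[
\int_0^\infty\Big(\frac{\beta_k\sqrt{2u}}{\varrho_k}\Big)^ne^{-u}\,\mathrm du\le\Big(\frac{\beta_k\sqrt n}{\varrho_k}\Big)^n\le(\sqrt2\beta_k)^{N-k},
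\]
where $\int_0^\infty u^xe^{-u}\,\mathrm du\le x^x$ for $x\ge1$ was used. Next,
\[
1_{\mathcal A}\le e^{NK}\sum\nolimits_w\prod\nolimits_{k\le K}1\{\varrho_k^2\ge N/2\}\exp\{-\|f_{k,w}-z_k\|^2/(2\beta_k^2)\}.
\]
Integrating out $z_K,z_{K-1},\ldots,z_1$ in this order gives
\begin{equation}
\Prob_0(\mathcal A)\le2^{B+K}e^{NK}\prod\nolimits_{k\le K}(\sqrt2\beta_k)^{N-k}.\label{eq:up}
\end{equation}

\item \emph{Conclusion.} Since $\beta_k\ge cN^{-1/2}$ and $k\le TN^{1/2}$, one has $(\sqrt2\beta_k)^k\ge e^{-N}$ for $N\ge N_0$. Then \eqref{eq:low} and \eqref{eq:up} give $\prod_{k\le K}(\sqrt2\beta_k)\ge2^{-b}e^{-9K}$, which is the claim.

The output of a feedback procedure is also a function of $(W,G,y,\omega)$, but $W$ may then depend on $y$. The absence of this dependence was used only to make $W$ common to the $K$ models. For $K=1$ this is not needed.\qedhere
\end{enumerate}
\end{proof}

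\begin{proof}[Proof of the lower bounds in Prop.~\ref{prop:main}]
As $p$ is fixed, it suffices to prove each term of the lower bounds separately, for a fixed $j$. Note that $\cR_{\rm fun}\ge\cR_{\rm fun}^{(j)}$.
\begin{enumerate}
\item \emph{The van Trees inequality} \citep[cf.][]{GL}. Take a product prior under which $\theta_k$ has density $\pi_k(t)=w_k^{-1}\cos^2\{\pi(t-t_k)/(2w_k)\}$ on $|t-t_k|\le w_k$. This density has Fisher information $\pi^2/w_k^2$. Let $f(\theta)$ be continuously differentiable, and let $\tilde f$ be a bounded function of $(W,G,y,\omega)$. Integration by parts in $\theta_k$, for fixed $(\cX,y,\omega)$, gives $\E\{(\tilde f-f)(s_k+\partial_k\log\pi_k)\}=\E\,\partial_kf$. Here $s_k$ may be replaced by its conditional mean given $(W,G,y,\omega,\theta)$, which is centered given $\theta$. The Cauchy--Schwarz inequality gives
\begin{equation}
\E(\tilde f-f)^2\ge\frac{(\E\,\partial_kf)^2}{\E I_k(\theta)+\pi^2/w_k^2}.\label{eq:vT}
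\end{equation}
All targets below are bounded, so their estimators can be clipped without increasing the risk.

\item \emph{Eigenvalue.} Let $K$ be the first index with $\lambda_K<\lambda_1$. Put the prior of $\theta_K$ on $[1/8,1/4]$ and set the other coordinates to zero. By \eqref{eq:dnu}, $\partial_K\nu_1\le-c$. Since $K$ is a constant, Lemma~\ref{lem:fisher} and \eqref{eq:vT} give $\cR_{\rm val}\ge c/\min(B,N)$.

\item \emph{The term $N^{-1}$ for eigenfunctions and scores.} This step applies to every estimator based on the complete data. The laws $\Prob_\pm$ for $\theta=\pm N^{-1/2}\boldsymbol e_2$ have Kullback--Leibler divergence $8/3$. Hence $\int\min(\mathrm d\Prob_+,\mathrm d\Prob_-)\ge\frac12e^{-8/3}$ \citep[Lemma 2.6]{Tsy}. The two eigenfunctions differ only in the sign of $x_2$. The $\dpm$-distance of their $j$-th elements is $2\min(x_1,|x_2|)\ge cN^{-1/2}$. Evaluated on the same data, the two score vectors have $\dpm$-distance
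\[
2\min\big(\lambda_2^{1/2}|x_2|\,\|z_2\|,\ \|x_0\mu^{1/2}y+x_1\lambda_1^{1/2}z_1\|\big).
\]
This is at least $c$ with $\Prob_+$-probability tending to one. The two squared errors of any estimate add up to at least half the squared distance between the targets. Integration against $\min(\mathrm d\Prob_+,\mathrm d\Prob_-)$ gives $\cR_{\rm fun}^{(j)}\ge c/N$ and $\cR_{\rm sc}\ge c/N$.

\item \emph{Eigenfunction.} If $B>N^2$, then $F(\lambda,B)\le5T/N$ and step~3 suffices. Otherwise let $K=K(\lambda,B)$. Then $K\le B^{1/2}\le N$, and $K\ge2$ because $B\ge N_0$.

Orient the estimate $u$ of $x=\psi_1^{(j)}$ so that $\ip u{\phi_1}\ge0$. Then $\|u+x\|\ge x_1\ge c$, so $\|u-x\|\le\|u+x\|+2\le C\|u+x\|$. It is thus enough to bound $\E\|u-x\|^2$ from below.

Use priors centered at zero with $w_k^2=\delta^2S_K/(B\lambda_k^{1/2})$ for $2\le k\le K$. Then
\[
\sum\nolimits_kw_k^2\le\frac{\delta^2KS_K}{B\lambda_K^{1/2}}\le\frac{\delta^2S_K^2}{B\lambda_K}\le\delta^2,\qquad\sum\nolimits_kw_k^{-2}\le\frac B{\delta^2}.
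\]
In particular, the prior is supported on $\|\theta\|\le\delta$. Apply \eqref{eq:vT} to each $x_k$. Lemma~\ref{lem:family}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:fisher} give
\[
\E\|u-x\|^2\ge c\sum_{k=2}^K\frac{\lambda_k}{\E I_k+\pi^2/w_k^2}\ge\frac{c\,(S_K-\lambda_1^{1/2})^2}{\sum_{k=2}^K(\E I_k+\pi^2/w_k^2)}\ge\frac{c\,S_K^2}B .
\]
The last step uses $S_K-\lambda_1^{1/2}\ge S_K\lambda_2^{1/2}/S_2$. By Prop.~\ref{prop:FE}, $\cR_{\rm fun}^{(j)}\ge cF(\lambda,B)$.

\item \emph{Scores.} Given a procedure, let $\eta^2$ be the larger of $N^{-1}$ and its maximal risk. Lemma~\ref{lem:count} applies to all $K\le TN^{1/2}$. For larger $K$, $(\lambda_1\cdots\lambda_K)^{1/K}\le T/K\le\eta$. Hence $\eta\ge cE(\lambda,b)$. By step~3, the maximal risk is at least $c\eta^2$.\qedhere
\end{enumerate}
\end{proof}

\subsection*{Feedback and Truncation}

\begin{proof}[Proof of Prop.~\ref{prop:feedback}]
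The lower bounds follow from step~3 above and from Lemma~\ref{lem:count} with $K=1$.

For the upper bounds, the first parts of the messages are those of steps 1--3 in Section~\ref{sec:algo} with budgets $N$. Every element can then compute $\tilde\psi_1$. It suffices to compare the output with $\hat\psi_1$ and $\hat\rho_1$ on $\Omega$. The passage to $\psi_1$ and $\rho_1$ and the treatment of $\Omega^c$ are as in the proof of Prop.~\ref{prop:main}.
\begin{enumerate}
\item \emph{Scores.} Element $j$ forms $t_j=(\ip{X_i^{(j)}}{\tilde\psi_1^{(j)}})_{i\le N}$, which lies in the ball of radius $(N\tr\hat\Gamma)^{1/2}$. The unit ball of $\R^N$ has an $x$-net of at most $(3/x)^N$ points for $x\le3$. So $B_j-N$ bits describe $t_j$ with error at most $6\cdot2^{-b_j}(N\tr\hat\Gamma)^{1/2}$. The output is the sum of these descriptions. By \eqref{eq:p1} and \eqref{eq:mom}, $N^{-1}\E_\omega\,\dpm(\sum_jt_j,\hat\rho_1)^2\le C/N$.

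\item \emph{Eigenfunction.} Element $j$ runs steps 1--3 locally, using the received bits of the other elements and budget $N^2$ for itself. Call the resulting eigenfunction $\psi_{[j]}$. Since $F(\hat\lambda^{(j)},N^2)\le C/N$, Prop.~\ref{prop:algo} gives $\E_\omega\|\psi_{[j]}^{(j)}-\hat\psi_1^{(j)}\|^2\le C/N$ if $\psi_{[j]}$ is oriented towards $\hat\psi_1$. The element orients it towards $\tilde\psi_1$ instead. By Lemma~\ref{lem:pert}, \eqref{eq:mom} and Markov's inequality, $\tilde\psi_1$ and all $\psi_{[j]}$ are within $\dpm$-distance $1/2$ of $\hat\psi_1$, except with probability $C/N$. In that case all orientations are correct up to one common sign.

It remains to transmit $\psi_{[j]}^{(j)}$. By \eqref{eq:source}, $\pm\hat\psi_1^{(j)}$ lie in the ellipsoid with semi-axes $C_0(\hat\lambda_k^{(j)})^{1/2}$, where $C_0$ is computed with $2T$ and $\gamma/2$. The ellipsoid has dimension at most $N$. Choose a maximal $2x$-separated subset of it, with $x^2=2C_0^2\tr\hat\Gamma/N$. The balls of radius $x$ around its points are disjoint and lie in the ellipsoid with semi-axes $\{2(C_0^2\hat\lambda_k^{(j)}+x^2)\}^{1/2}$. Comparing volumes, the subset has at most
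\[
2^{N/2}\exp\{C_0^2\tr\hat\Gamma/(2x^2)\}\le2^N
\]
points. Element $j$ sends the point nearest to $\psi_{[j]}^{(j)}$. The error of this point is at most $2x$ plus twice the error of $\psi_{[j]}^{(j)}$, and $x^2\le C/N$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:HG}]
On $\Omega$, apply \eqref{eq:p1} and \eqref{eq:bias} with $D=0$ and $K_j=M_j$. They give
\[
N^{-1}\dpm(\tilde\rho_1,\hat\rho_1)^2\le p\|\Lambda^{1/2}(\tilde\psi_1-\hat\psi_1)\|^2\le C\max\nolimits_j(\hat\lambda^{(j)}_{M_j+1})^2 .
\]
The first claim follows from \eqref{eq:emp}, as in the proof of Prop.~\ref{prop:main}.

For the second, put $M=M_j$ and use the submodel with $K=2M+1$. The estimate $\tilde\psi_1^{(j)}$ lies in a subspace $V$ of dimension at most $M$, whose law does not depend on $\theta$. For $\theta=\pm\boldsymbol e_k/4$, the targets are $x_1\phi_1\pm|x_k|\phi_k$. The average of their squared distances from $V$ is at least $x_k^2\operatorname{dist}(\phi_k,V)^2$, and $x_k^2\ge c\lambda_{2M+1}$. Since $\sum_{k=2}^{2M+1}\operatorname{dist}(\phi_k,V)^2\ge M$, averaging over $k$ proves the claim.
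\end{proof}

\end{document}
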